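\documentclass{llncs}
\usepackage{amsmath,amssymb,booktabs}

\newcommand{\NS}{\mathrm{NS}}
\newcommand{\poly}{\mathrm{poly}}

\title{Nash stability in marriage games with short or almost complete preference lists}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A matching is Nash stable if no player gains by becoming single or by joining a single player. Aziz proved that deciding whether a marriage game has such a matching is NP-complete. Peters and Elkind extended this to strict preference lists of length three. We show that the problem is NP-complete already for strict lists of length two, which is optimal unless P${}={}$NP. More generally, we determine its complexity for all bounds on the length of the men's lists, the length of the women's lists, and the number of unreciprocated list entries. The algorithms in this dichotomy allow ties, and the hardness results hold for strict preferences derived from a master list. We also prove NP-completeness for strict lists that are complete except for one entry, although complete lists always admit a Nash stable matching. In this setting the problem is W[1]-hard with respect to the difference between the numbers of men and women.
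\end{abstract}

\section{Introduction}

Two-sided matching markets are usually analysed under the assumption that any two participants can leave their partners together. Under this assumption a stable matching exists and is easy to find~\cite{GS62}. When players act on their own, the relevant requirement is \emph{Nash stability (NS)}, a standard notion for hedonic games~\cite{BJ02}. In a marriage game it asks that nobody prefers being alone, or joining a player who is alone, to his or her present situation.

Aziz~\cite[Theorem~1]{Aziz12} proved that it is NP-complete to decide whether a marriage game has an NS matching, and asked whether ties are needed for this. Peters and Elkind~\cite{PE15} showed that they are not, using strict lists of length at most three. On the other hand, an NS matching always exists if acceptability is mutual, and in particular if the lists are complete~\cite{Aziz12}. This raises two questions. How short can the lists of a hard instance be? And how far must such an instance be from one in which existence is guaranteed?

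This paper answers both. Call a list entry \emph{unreciprocated} if the listed player does not list its owner in return. We prove that the existence problem is NP-complete in each of the following cases.
\begin{enumerate}
\item The lists have length at most \emph{two} and are derived from a strict master list, and the underlying graph is planar with maximum degree three (Theorem~\ref{th:two}).
\item The lists have length at most three and are derived from a strict master list, and exactly \emph{one} entry is unreciprocated (Theorem~\ref{th:three}).
\item Preferences are strict, and everybody accepts all players of the other sex, except that \emph{one} man rejects \emph{one} woman (Theorem~\ref{th:dense}).
\end{enumerate}
The short lists of the first case cannot be combined with the few unreciprocated entries of the second, unless P${}={}$NP. If the players of one sex have lists of length at most two and $k$ entries are unreciprocated, we solve the problem in time $3^k\poly(n)$ for $n$ players, even with ties (Theorem~\ref{th:fpt}). This leads to a dichotomy covering all bounds on the two list lengths and on $k$ (Theorem~\ref{th:dichotomy}).

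The first result has two further consequences. It strengthens the general criterion of~\cite{PE15} for NP-hardness of Nash stability in hedonic games. It also shows that deciding the existence of an individually rational and contractually Nash stable matching is NP-complete. The complexity of finding such a matching is posed as a question in the 2012 version of~\cite{Aziz12}.

\section{Related literature}

The closest work is that of Aziz~\cite{Aziz12} and of Peters and Elkind~\cite{PE15}. Theorem~2 of~\cite{PE15} gives a condition on a class of hedonic games that makes Nash stability and individual stability hard, with three acceptable partners per player. It covers roommate games with strict mutual preferences, and its bipartite variant gives the result on marriage games quoted above. Bullinger et al.~\cite{BDEG25} study the same stability concepts in additively separable games with bounded coalition sizes.

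There is also a connection with house allocation. A set of houses is \emph{reachable} if some Pareto optimal matching uses all of them. Deciding reachability is NP-hard~\cite{SS15}. Asinowski, Keszegh and Miltzow~\cite{AKM16} prove hardness for a single house when applicants list three houses, and give a polynomial-time algorithm when they list two. An unreciprocated first choice forces its target to be matched, so Theorems~\ref{th:three} and~\ref{th:dense} are relatives of these hardness results. Our construction also bounds the lists on the side of the houses and respects a master list (Theorem~\ref{th:three}), or controls the number of singles (Theorem~\ref{th:dense}). The last step of Theorem~\ref{th:fpt} is a two-sided counterpart, with ties, of their tractable case.

Several of our tools have precedents. The selector below with two options is the variable gadget of~\cite{AKM16}, and our chains of displaced players resemble the way long lists are split there. The networks in Theorem~\ref{th:three} encode the path problem with forbidden pairs of Gabow, Maheshwari and Osterweil~\cite{GMO76}. From~\cite{Aziz12} we take the use of a player who always stays single, and the perfect matching test that Lemma~\ref{lem:singles} generalizes.

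\section{Preliminaries}

\paragraph{Roommate and marriage games.}
In a \emph{roommate game}, each player $i$ in a set $N$ of $n$ players has a weak order $\succsim_i$ on $N$, where $i$ itself stands for being alone. Coalitions of three or more players are unacceptable. Player $i$ \emph{lists} $j\ne i$ if $j\succsim_i i$, and \emph{likes} $j$ if $j\succ_i i$. In a \emph{marriage game}, $N$ is divided into men and women, and players list only members of the other sex. Throughout, ``prefers'' means ``strictly prefers''.

Preferences are \emph{strict} if no player has a tie among the listed players and being alone. They are \emph{derived from a master list} if they are strict and all lists agree with one linear order on $N$. The \emph{underlying graph} joins two players if at least one of them lists the other.

An ordered pair $(i,j)$ is an \emph{unreciprocated entry} if $i$ lists $j$ and $j$ does not list $i$. It is a \emph{missing entry} if $j\neq i$ and $i$ does not list $j$; in marriage games we count only pairs of opposite sex. The \emph{imbalance} of a marriage game is the absolute difference between the numbers of men and women.

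\paragraph{Stability concepts.}
For a matching $\mu$, the \emph{outcome} $\mu(i)$ is the partner of $i$, or $i$ itself if $i$ is single. The matching is \emph{individually rational (IR)} if partners list each other. It is
\begin{itemize}
\item \emph{Nash stable (NS)} if it is IR and no player $i$ prefers a single player to $\mu(i)$;
\item \emph{individually stable (IS)} if it is IR and no player $i$ prefers to $\mu(i)$ a single player who lists $i$;
\item \emph{contractually Nash stable (CNS)}~\cite{SD07} if every player who gains by becoming single or joining a single player would thereby make his or her current partner worse off.
\end{itemize}
An NS matching is IR and CNS. In a CNS matching no single player likes another single player. In an NS matching of a game with strict preferences, anyone who is the first choice of some player is matched.

\paragraph{Computational problems.}
For $p,q\in\{1,2,\dots,\infty\}$ and $k\in\{0,1,\dots,\infty\}$ we consider the following problem.

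\medskip\noindent
Name: $\NS(p,q,k)$.\\
Instance: A marriage game in which each man lists at most $p$ players, each woman lists at most $q$ players, and at most $k$ entries are unreciprocated.\\
Question: Is there an NS matching?
\medskip

All our existence problems are in NP, so we prove only hardness. Call a CNF formula \emph{restricted} if each clause has two or three literals and each variable occurs in exactly three clauses, twice with one sign and once with the other. Satisfiability of restricted formulas is NP-complete even when the variable--clause incidence graph is planar~\cite{DJPSY94}. ETH denotes the Exponential Time Hypothesis. It implies that 3SAT with $m$ clauses cannot be solved in time $2^{o(m)}$~\cite{IPZ01}.

\section{Negative results}

All three reductions use one gadget. A \emph{selector} with \emph{options} $o_1,\dots,o_s$ is a path
\[
o_1,\ a_1,\ c_1,\ b_1,\ o_2,\ a_2,\ c_2,\ b_2,\ o_3,\ \dots,\ b_{s-1},\ o_s
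\]
in which every player lists his or her neighbours. We call the players $c_i$ \emph{hubs} and the players $a_i,b_i$ \emph{links}. The links have the lists
\[
a_i:\ c_i\succ o_i,\qquad\qquad b_i:\ c_i\succ o_{i+1}.
\]
Hubs and options may order their neighbours in any strict way. In a \emph{male} selector the options and hubs are men and the links are women. In a \emph{female} selector the sexes are reversed.

\begin{lemma}\label{lem:selector}
\begin{enumerate}
\item[(a)] For each $t$, the selector has an IR matching in which $o_t$ is the only single and no link prefers $o_t$ to his or her partner.
\item[(b)] If all hubs are matched, and the hubs and options are matched only to links of the selector, then some option is single.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), take $\{o_i,a_i\}$ and $\{c_i,b_i\}$ for $i<t$, and take $\{a_i,c_i\}$ and $\{b_i,o_{i+1}\}$ for $i\ge t$. The links adjacent to $o_t$ then have their first choices. For (b), there are $2s-1$ hubs and options but only $2s-2$ links. \qed
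\end{proof}

We begin with the shortest lists for which hardness is possible.

\begin{theorem}\label{th:two}
For marriage games, deciding whether an NS matching exists is NP-complete, and so is deciding whether a matching exists that is both IR and CNS. Both statements hold even if all lists have length at most two and are derived from a master list, and the underlying graph is planar with maximum degree three.
\end{theorem}
\begin{proof}
Given a planar restricted formula, we create the following players.
\begin{itemize}
\item For each variable, there is a male selector whose two options are its two literals.
\item For each clause, there is a male selector whose options are the literal occurrences in that clause.
\item For each occurrence $x$ of a literal $\ell$, there is a female selector with two options $p_x$ and $q_x$. We append the option $x$ to the list of $p_x$, and the option $\bar\ell$ to the list of $q_x$. These two entries are unreciprocated.
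\item For each hub, there is an \emph{admirer} of the opposite sex, who lists only that hub and is listed by nobody.
\end{itemize}
All lists have length at most two. As a master list, take the hubs, then the links, then the options, then the admirers, and let hubs and options order their links accordingly.

Hubs have degree three in the underlying graph, and links have degree two. A literal is adjacent to one link and at most two players $q_x$. An occurrence $x$ is adjacent to at most two links and to $p_x$. All other players have degree at most two. The graph arises from the incidence graph by replacing each edge by a path with a pendant vertex, and each vertex by a tree. At most three paths leave each tree, so the tree or its mirror image realizes their cyclic order in a given embedding. Hence the graph is planar.

Suppose that the formula is satisfiable. Fix a satisfying assignment and choose one true occurrence in every clause. Using Lemma~\ref{lem:selector}(a), leave single the true literal of each variable and the chosen occurrence of each clause. In the selector of an occurrence $x$ of $\ell$, leave $q_x$ single if $x$ is chosen, and leave $p_x$ single otherwise. The admirers stay single.

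This matching is IR, and we check that it is NS. No link deviates, by Lemma~\ref{lem:selector}(a). Hubs, male options and admirers list only links or hubs, all of whom are matched. A matched $p_x$ or $q_x$ has her first choice. If $p_x$ is single, then $x$ is not chosen and is therefore matched. If $q_x$ is single, then $\ell$ is true and $\bar\ell$ is therefore matched. So neither has a single player on her list.

Conversely, let $\mu$ be IR and CNS. Two players list each other only if they are neighbours within a selector, so all admirers are single. No single player likes another single player, so all hubs are matched. By Lemma~\ref{lem:selector}(b), every selector has a single option. For each variable, choose a single literal and make it true. Every clause contains a single occurrence $x$, say of the literal $\ell$. Since $p_x$ likes $x$, she is matched, and hence $q_x$ is single. Since $q_x$ likes $\bar\ell$, the option $\bar\ell$ is matched. Thus $\ell$ was made true, and the clause is satisfied.

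Every NS matching is IR and CNS, so this proves both statements. \qed
\end{proof}

The construction transfers to other hedonic games, where a partition is NS if no player gains by moving to another, possibly empty, coalition. The criterion of Peters and Elkind~\cite[Theorem~2]{PE15} requires lists of length three. It also has a condition on coalitions with two listed players. For Nash stability, length two suffices and that condition can be dropped.

\begin{corollary}\label{cor:hedonic}
Let $\mathcal C$ be a class of hedonic games. Suppose that from every marriage game with strict lists of length at most two, one can compute in polynomial time a game in $\mathcal C$ on the same players in which each player $i$
\begin{enumerate}
\item[(i)] ranks $\{i\}$ and the pairs $\{i,j\}$ with $j$ listed by $i$ as in the marriage game, and
\item[(ii)] prefers $\{i\}$ to every coalition whose other members include at most one player listed by $i$ and at least one player not listed by $i$.
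\end{enumerate}
Then deciding whether a game in $\mathcal C$ has an NS partition is NP-hard.
\end{corollary}
\begin{proof}
Apply the hypothesis to the game of Theorem~\ref{th:two}. Suppose that a coalition $S$ with $|S|\ge3$ is acceptable to all its members. By (ii), each member lists two players, and both belong to $S$. But from any player, following list entries leads to an end of a male selector, and that player lists only one link. This is a contradiction. Hence every NS partition is a matching, and by (ii) partners list each other.

Such a pair consists of a man and a woman. An outsider lists at most one of them and so, by (ii), does not want to join them. Nor does anyone want to join an unlisted single. By (i), the NS partitions are therefore exactly the NS matchings of the marriage game. \qed
\end{proof}

The corollary applies to individually rational coalition lists~\cite{Bal04} with at most two pairs per player, and to the B- and W-hedonic games considered in~\cite{Aziz12}. It also applies to additively separable and fractional hedonic games in which each player values at most two others positively. There, use the values $2$ and $1$ for the first and second choice and $-3$ for every other player.

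The game of Theorem~\ref{th:two} has many unreciprocated entries. To manage with one, we let a single chain of displaced players test all the constraints.

A \emph{network} consists of disjoint nonempty option sets $O_1,\dots,O_d$ and an acyclic digraph with a source $\sigma$ and a sink $\tau\ne\sigma$. Some nodes $v\notin\{\sigma,\tau\}$ carry an option $\lambda(v)$ as a label. A path \emph{avoids} a set of options if none of its labels belongs to the set. The network is \emph{solvable} if one option can be picked from each $O_i$ so that some $\sigma$--$\tau$ path avoids the picked options.

The game $\Gamma$ of a network has a male selector for each $O_i$, a woman $w_v$ for each node $v$, and a man $h_v$ for each node $v\ne\sigma$. Fix a topological order of the nodes. If $u_1,u_2,\dots$ are the successors of $v$ in this order, then $w_v$ has the list
\[
w_v:\quad h_v\succ\lambda(v)\succ h_{u_1}\succ h_{u_2}\succ\cdots,
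\]
where undefined terms are omitted. In particular, $w_\tau$ lists only $h_\tau$. Every man lists the women who list him, following one fixed order on the women, except that $h_\tau$ does not list $w_\tau$. Thus $(w_\tau,h_\tau)$ is the only unreciprocated entry.

\begin{lemma}\label{lem:network}
\begin{enumerate}
\item[(a)] If the network is solvable, then $\Gamma$ has an NS matching in which $w_\tau$ is the only single woman.
\item[(b)] Suppose that a matching $\mu$ gives every $h_v$ a partner other than $w_\tau$ who lists him in $\Gamma$. Then every $w_v$ with $v\neq\tau$ is matched to one of the men $h_u$. Moreover, there is a $\sigma$--$\tau$ path with $\mu(w_v)=h_u$ for each of its arcs $(v,u)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $P$ be a $\sigma$--$\tau$ path avoiding the picked options. Match the selectors by Lemma~\ref{lem:selector}(a), leaving the picked options single. Match $w_v$ to $h_u$ for each arc $(v,u)$ of $P$, and match $w_v$ to $h_v$ for each $v\notin P$. This matching is IR, and its singles are $w_\tau$ and the picked options.

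No man lists $w_\tau$, so no man deviates. No link deviates, by Lemma~\ref{lem:selector}(a). For $v\notin P$, the woman $w_v$ has her first choice. For $v\in P$, all men on her list are matched.

(b) Only women of the form $w_v$ list men of the form $h_u$. The sets $\{h_u:u\ne\sigma\}$ and $\{w_v:v\ne\tau\}$ have equal size, so $\mu$ matches them perfectly to each other. The partner of $w_\sigma$ is $h_u$ for a successor $u$ of $\sigma$. If $u\ne\tau$, then $h_u$ is not available to $w_u$, so her partner is $h_{u'}$ for a successor $u'$ of $u$. This argument can be repeated at every node other than $\tau$. Since the digraph is acyclic, it reaches $\tau$. \qed
\end{proof}

\begin{theorem}\label{th:three}
$\NS(3,3,1)$ is NP-complete, even for preferences derived from a master list.
\end{theorem}
\begin{proof}
We first show that a network is solvable whenever its game $\Gamma$ has an NS matching $\mu$. The converse is Lemma~\ref{lem:network}(a). Every hub and every $h_v$ is the first choice of some woman, and so is matched. Since $\mu$ is IR, Lemma~\ref{lem:network}(b) applies. In particular, no $w_v$ is matched to an option. By Lemma~\ref{lem:selector}(b), we can pick a single option from every selector. If $v$ is a labelled node on the path from Lemma~\ref{lem:network}(b), then $w_v$ prefers $\lambda(v)$ to her partner, so $\lambda(v)$ is matched. Hence the path avoids the picked options.

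Now take a restricted formula. For each unordered pair $x,y$ of complementary literal occurrences, create the option set $\{(x,y),(y,x)\}$. For each occurrence $x$, create a directed path $R_x$ with one node labelled $(x,y)$ for each occurrence $y$ complementary to $x$. This path has one or two nodes.

For each clause, place the paths of its occurrences in parallel between an unlabelled entry node and an unlabelled exit node. If there are three paths, let two of them share an additional unlabelled node after the entry and another before the exit. Identify the exit of each clause with the entry of the next. Let $\sigma$ be the first entry and $\tau$ the last exit.

The $\sigma$--$\tau$ paths correspond to the choices of one occurrence per clause. Such a path avoids some pick of options if and only if it does not contain both labels of any option set. This holds if and only if no two chosen occurrences are complementary. So the network is solvable exactly when the formula is satisfiable.

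All in-degrees and out-degrees are at most two, and labelled nodes have out-degree one. Hence each $w_v$ and each $h_v$ lists at most three players. Each option labels exactly one node, so he lists one link and one woman $w_v$. Hubs and links list two players.

Finally, order the men as follows. Start with the hubs. Then go through the nodes $v\ne\sigma$ in topological order, writing $h_v$ and then $\lambda(v)$ if it is defined. All women's lists agree with this order, and the men's lists agree with one order by construction. \qed
\end{proof}

The next theorem shows that deleting one entry from complete lists, for which existence is guaranteed, already causes hardness. We reduce from the following problem.

\medskip\noindent
Name: {\sc MulticolouredIndependentSet}.\\
Instance: A graph $H$ and a partition of its vertices into cliques $O_1,\dots,O_d$.\\
Question: Does $H$ have an independent set of size $d$?
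\medskip

\noindent
This problem is NP-complete and W[1]-hard with respect to $d$. Under ETH it has no algorithm with running time $f(d)|H|^{o(d)}$ for a computable function $f$~\cite[Chapters 13 and~14]{Cyg15}.

\begin{theorem}\label{th:dense}
Deciding whether an NS matching exists is NP-complete for marriage games with strict preferences and exactly one missing entry, even if the men's lists agree with one order. For these games the problem is W[1]-hard with respect to the imbalance $d$. Under ETH it cannot be solved in time $f(d)n^{o(d)}$ for any computable $f$.
\end{theorem}
\begin{proof}
Let $H$ have edges $e_1,\dots,e_m$, where we may assume $m\geq1$. Build a network with option sets $O_1,\dots,O_d$ and unlabelled nodes $\sigma=g_0,g_1,\dots,g_m=\tau$. For each edge $e_t=\{x,y\}$, add two nodes labelled $x$ and $y$, each with an arc from $g_{t-1}$ and an arc to $g_t$. A set of options is avoided by some $\sigma$--$\tau$ path if and only if it is independent in $H$.

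We extend the game $\Gamma$ of this network to a game $\Gamma^+$. Add a man $z$ and append him to the list of $w_\tau$. Then append to each woman's list all options that she does not yet list, and after them all remaining men. Every man lists all women in one fixed order, except that $h_\tau$ omits $w_\tau$. So exactly one entry is missing. Each selector has one more man than it has women, and the other players are evenly divided. Hence there are exactly $d$ more men than women.

If $H$ has an independent set of size $d$, then this set contains one vertex of each clique, and the network is solvable. Add the pair $\{w_\tau,z\}$ to the matching of Lemma~\ref{lem:network}(a). The result is IR and has no single woman, so no man deviates. Each woman prefers to her partner only men whom she preferred to her outcome in $\Gamma$, and those men are matched. So the matching is NS in $\Gamma^+$.

Conversely, let $\mu$ be NS in $\Gamma^+$, and let $U$ be its set of single men. Then $|U|\ge d\ge1$. The hubs and the men $h_v$ are first choices, so they are matched. The man $z$ is matched too, since $w_\tau$ cannot have $h_\tau$ and ranks $z$ second. Thus $U$ consists of options.

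Every woman prefers her outcome to the members of $U$. Her partner is therefore a man on her list in $\Gamma$, or an option, or, in the case of $w_\tau$, the man $z$. It follows that the partner of each $h_v$ lists him in $\Gamma$. She is not $w_\tau$, because $\mu$ is IR. Take the path given by Lemma~\ref{lem:network}(b). For each labelled node $v$ on it, $w_v$ prefers $\lambda(v)$ to her partner, so $\lambda(v)\notin U$. Hence $U$ is independent in $H$, and $|U|\ge d$.

The reduction takes polynomial time and preserves $d$, which gives all three claims. \qed
\end{proof}

\begin{corollary}\label{cor:eth}
Under ETH, neither $\NS(2,2,\infty)$ nor $\NS(3,3,1)$ can be solved in time $2^{o(n)}$, even for preferences derived from a master list.
\end{corollary}
\begin{proof}
Simplify a 3SAT formula until it has no unit clause and no variable that occurs only once. Replace the occurrences of each variable by fresh variables, linked by a cycle of implications. This gives an equisatisfiable restricted formula of linear size. It need not be planar, but Theorem~\ref{th:two} uses planarity of the formula only to obtain planarity of the game. The reductions of Theorems~\ref{th:two} and~\ref{th:three} create linearly many players. \qed
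\end{proof}

\section{Positive results}

We now show that the bounds of the previous section are tight. Ties are allowed throughout this section, including ties with being alone. Call an NS matching \emph{maximal} if no two of its singles list each other.

\begin{lemma}\label{lem:singles}
Consider a roommate game.
\begin{enumerate}
\item[(a)] If there is an NS matching, then there is a maximal one.
\item[(b)] Given $U\subseteq N$, one can decide in polynomial time whether some NS matching has exactly $U$ as its set of singles.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Matching two singles who list each other makes nobody worse off and shrinks the set of singles. It therefore preserves Nash stability, and we can repeat it as long as possible.

(b) Reject if a member of $U$ likes another member. Otherwise, join $i,j\in N\setminus U$ if they list each other and $j\succsim_i u$ and $i\succsim_j u$ for all $u\in U$. The desired matchings are the perfect matchings of this graph, and one can be found in polynomial time if it exists~\cite{Edm65}. \qed
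\end{proof}

\begin{proposition}\label{prop:one}
$\NS(1,\infty,\infty)$ can be solved in polynomial time.
\end{proposition}
\begin{proof}
For a woman $w$, let $A(w)$ be the set of men who list her and whom she lists. These sets are disjoint. In an IR matching, all members of $A(w)$ other than the partner of $w$ are single. So in a maximal NS matching, $w$ is single if $A(w)=\emptyset$, and otherwise she is matched to one of her favourite members of $A(w)$. Call any matching of this form a \emph{candidate}.

All candidates have the same single women, and each woman is indifferent between all candidates. Let $Q$ consist of the men who like a single woman and the men whom some woman prefers to her outcome. Then $Q$ does not depend on the candidate. A matched man lists only his partner and cannot gain by moving. Hence a candidate is NS if and only if it matches all of $Q$. Such a candidate exists if and only if each man in $Q$ is a favourite member of some $A(w)$ and no $A(w)$ contains two men of $Q$. \qed
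\end{proof}

Our main algorithm leaves the lists of one sex unrestricted.

\begin{theorem}\label{th:fpt}
Consider a marriage game in which each man lists at most two women. Let $T$ be the set of players $j$ for which some entry $(i,j)$ is unreciprocated. In time $3^{|T|}\poly(n)$, one can find an NS matching or determine that there is none. In particular, time $3^k\poly(n)$ suffices if there are $k$ unreciprocated entries.
\end{theorem}
\begin{proof}
We guess the outcome of each man in $T$, and for each woman in $T$ we guess whether she is single. There are at most $3^{|T|}$ guesses. For each of them, we find in polynomial time an NS matching or establish that no NS matching agrees with the guess.

\smallskip\noindent\emph{Step 1: propagation.}
We maintain a set of \emph{settled} players with an IR matching $\varphi$ on this set. Every NS matching that agrees with the guess will give each settled player $i$ the outcome $\varphi(i)$. Initially the settled players are the men of $T$, their guessed partners, and the women of $T$ guessed to be single. We discard the guess if these outcomes are inconsistent or not IR. Let $S$ be the set of settled singles. It will not change.

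Call a player $j$ \emph{required} if at least one of the following holds:
\begin{enumerate}
\item[(R1)] $j$ is a woman of $T$ who was guessed to be matched;
\item[(R2)] $j\succ_i\varphi(i)$ for some settled player $i$;
\item[(R3)] $j$ likes a member of $S$.
\end{enumerate}
Every NS matching that agrees with the guess matches all required players.

Suppose that an unsettled man $m$ is required. Then he lists a settled woman. Under (R3) this is immediate. Under (R2), the settled woman $i$ lists $m$, and $m$ lists her in return because $m\notin T$. Hence at most one unsettled woman is on his list. If there is one and she lists him, we settle the two as a pair. Otherwise we discard the guess. We repeat this, updating the required players, until all required men are settled. Finally, we discard the guess if some settled player $i$ prefers a member of $S$ to $\varphi(i)$.

\smallskip\noindent\emph{Step 2: the remaining graph.}
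Let $F$ be the set of unsettled required players. All of them are women. Let $G$ be the graph on the unsettled players in which $i$ and $j$ are adjacent if they list each other and
\[
j\succsim_i s\quad\text{and}\quad i\succsim_j s\qquad\text{for all }s\in S.
\]
Call a matching of $G$ \emph{good} if it covers $F$ and no player prefers a single neighbour in $G$ to his or her outcome. Any NS matching that agrees with the guess restricts to a good matching.

Conversely, let $\mu$ be the union of $\varphi$ and a good matching. We claim that $\mu$ is NS. It is IR, and every player $i$ satisfies
\begin{equation}\label{eq:S}
\mu(i)\succsim_i s\qquad\text{for all }s\in S.
\end{equation}
For settled players this was checked at the end of Step~1. For unsettled matched players it follows from the definition of $G$. Unsettled singles are not required, so for them it follows from the failure of (R3).

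Suppose that $i$ prefers a single player $j$ to $\mu(i)$. By~\eqref{eq:S}, $j\notin S$. So $j$ is unsettled and, being single, is not required. By (R2), $i$ is unsettled as well. Every member of $T$ is settled or required, so $j\notin T$. Since $i$ lists $j$, it follows that $j$ lists $i$. For all $s\in S$, \eqref{eq:S} now gives $j\succ_i\mu(i)\succsim_i s$ and $i\succsim_j j\succsim_j s$. Thus $i$ and $j$ are adjacent in $G$, contradicting goodness. This proves the claim.

\smallskip\noindent\emph{Step 3: finding a good matching.}
The components of $G$ can be treated separately, and a component without women needs no attention. Consider a component with $a\ge1$ women and $b$ men. Men have degree at most two, so its number of edges lies between $a+b-1$ and $2b$. In particular, $b\ge a-1$.

Suppose that $b\ge a$. A spanning tree has $a+b-1<2b$ edges, so some man is a leaf of it. Root the tree at this man. Every man then has at most one child, so matching each woman to her parent covers all women. As long as some woman prefers a single neighbour to her partner, let her move to that neighbour. Each move improves one woman's outcome and leaves the other women's outcomes unchanged, so there are at most $2b$ moves. In the end no woman wants to move, and no man has a single neighbour. The matching is good.

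Suppose that $b=a-1$. Then the component is a tree in which every man has degree two. Call a woman $w$ in it \emph{free} if $w\notin F$ and no neighbour of $w$ prefers her to his other neighbour. Every matching of the component leaves some woman $w$ single. The outcome of each neighbour of $w$ is then at best his other neighbour, so in a good matching $w$ is free. Conversely, if $w$ is free, root the tree at $w$ and match each man to his unique child. Then $w$ is the only single, and the matching is good. So this component has a good matching exactly when it contains a free woman. \qed
\end{proof}

Lists of length two contain at most $2n$ entries in total. By Corollary~\ref{cor:eth}, the factor $3^k$ therefore cannot be replaced by $2^{o(k)}$ under ETH. We can now state the classification.

\begin{theorem}\label{th:dichotomy}
$\NS(p,q,k)$ can be solved in polynomial time, with ties allowed, if
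\[
k=0,\qquad\text{or}\qquad\min(p,q)=1,\qquad\text{or}\qquad\min(p,q)=2\text{ and }k<\infty.
\]
In every other case it is NP-complete, even for strict preferences derived from a master list.
\end{theorem}
\begin{proof}
For $k=0$ an NS matching always exists~\cite{Aziz12}. Indeed, break all ties so that listed players precede being alone, and compute a stable matching~\cite{GS62}. A player who preferred a single player would form a blocking pair with that player. The other two tractable cases are Proposition~\ref{prop:one} and Theorem~\ref{th:fpt}, after exchanging the sexes if necessary.

In each remaining case, either $p,q\ge2$ and $k=\infty$, or $p,q\ge3$ and $k\ge1$. Theorem~\ref{th:two} covers the former and Theorem~\ref{th:three} the latter. \qed
\end{proof}

It remains to consider almost complete lists. The next result shows that the linear dependence of the exponent on $d$ in Theorem~\ref{th:dense} is attained. It also extends the algorithm of~\cite{Aziz12} for roommate games with complete lists.

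\begin{theorem}\label{th:missing}
Suppose that $r$ entries are missing.
\begin{enumerate}
\item[(a)] For marriage games with imbalance $d$, the existence of an NS matching can be decided in time $(n^d+2^r)\poly(n)$.
\item[(b)] For roommate games, the existence of an NS matching and the existence of an IS matching can be decided in time $2^{\sqrt{2r}}\poly(n)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $K$ be the graph of the pairs who do not both list each other, restricted in (a) to pairs of opposite sex. It has at most $r$ edges. By Lemma~\ref{lem:singles}, it suffices to enumerate the possible sets $U$ of singles of a maximal NS matching.

(a) Assume that there are $d$ more men than women. If $U$ contains no woman, then it consists of $d$ men, which gives at most $n^d$ possibilities. Otherwise $U$ contains both sexes, and every man in $U$ is adjacent in $K$ to every woman in $U$. Then $U$ is the set of endpoints of some set of edges of $K$, which gives at most $2^r$ possibilities.

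(b) Here $U$ is a clique of $K$. A graph with at most $r$ edges has a vertex of degree at most $\sqrt{2r}$. Enumerate the cliques containing such a vertex, delete it, and repeat. This produces all cliques after examining at most $1+n2^{\sqrt{2r}}$ sets. For IS, first delete all unreciprocated entries. This leaves $K$ unchanged, and the NS matchings of the new game are the IS matchings of the original one. \qed
\end{proof}

A marriage game, viewed as a roommate game, has fewer than $n^2$ missing entries. So by Corollary~\ref{cor:eth}, the bound for NS in (b) cannot be improved to $2^{o(\sqrt r)}\poly(n)$ under ETH.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Game & Preference restrictions & Concept & Complexity\\
\midrule
Marriage & $k=0$ & NS & always exists~\cite{Aziz12}\\
Marriage & strict, $p=q=3$ & NS & NP-complete~\cite{PE15}\\
\midrule
Marriage & master list, $p=q=2$ & NS; CNS \& IR & NP-complete (Th.~\ref{th:two})\\
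Marriage & master list, $p=q=3$, $k=1$ & NS & NP-complete (Th.~\ref{th:three})\\
Marriage & strict, $r=1$ & NS & NP-complete (Th.~\ref{th:dense})\\
\midrule
Marriage & $p=1$ & NS & in P (Prop.~\ref{prop:one})\\
Marriage & $p=2$ & NS & $3^k\poly(n)$ (Th.~\ref{th:fpt})\\
Marriage & none & NS & $(n^d+2^r)\poly(n)$ (Th.~\ref{th:missing})\\
Roommate & none & NS; IS & $2^{\sqrt{2r}}\poly(n)$ (Th.~\ref{th:missing})\\
\bottomrule
\end{tabular}
\medskip
\caption{Complexity of deciding existence. Here $p$ and $q$ bound the lengths of the men's and women's lists, $k$ counts unreciprocated entries, $r$ counts missing entries, and $d$ is the imbalance.}
\label{tab:summary}
\end{table}

\section{Conclusions}

We have classified the existence problem for Nash stable matchings in marriage games by the two list lengths and the number of unreciprocated entries. Table~\ref{tab:summary} summarizes the results. Neither ties nor disagreement about rankings affects this classification.

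With almost complete lists, marriage and roommate games behave very differently. One missing entry makes the marriage problem NP-complete, while the roommate problem remains polynomial for $O(\log^2 n)$ missing entries. The reason is that a marriage game allows many singles of the same sex, whereas in an almost complete roommate game the singles of a maximal NS matching form a small clique of rejections.

We leave open whether $\NS(3,3,1)$ remains hard on planar graphs, and whether the base $3$ in Theorem~\ref{th:fpt} can be lowered. A corresponding classification for many-to-one markets would also be of interest.

\end{document}
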